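\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ti}{{2\to\infty}}
\newcommand{\Obb}{\mathbb{O}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\sep}{\mathsf{sep}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of Entrywise Convergence\\ for Subspace Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computed eigenvectors are often read one entry or one row at a time, which
makes $\ell_\ti$ a natural norm for their error. Charisopoulos, Benson and
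Damle proved a deterministic convergence bound for subspace iteration in this
norm. Their proof combines the classical spectral norm convergence theorem, an
estimate on triangular factors taken from inside the proof of that theorem, and
a lemma on the Procrustes problem. Here we prove the bound without any of the
three. We write the iterate in a basis in which the error has a closed form,
and orthonormalize once, at the end. The argument is self-contained, keeps the
original hypotheses, and makes one of the two error terms quadratic. It also
gives a direct proof of the accompanying stopping criterion.
\end{abstract}

\section{Introduction \& Background}

In spectral ranking and clustering, each row of an eigenvector matrix describes
one object, and each object is placed according to its own row. The relevant
error is then the largest error in any row, which can be far below the spectral
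norm error. For this reason, the classical theory of invariant
subspaces~\cite{DK70,Stewart73} now has a row-wise
counterpart~\cite{AFWZ20,CTP19,DS20}.

Charisopoulos, Benson and Damle~\cite{CBD20} carried this point of view from
perturbation theory to eigensolvers. Their main
result~\cite[Proposition~1]{CBD20} bounds the $\ell_\ti$ error of subspace
iteration after $t$ steps. Later work treats randomized SVD in
signal-plus-noise models~\cite{ZT22} and the asymptotics of individual entries
of the iterates in eigenvector coordinates~\cite{Zhao26}. These are different
statements, and the only earlier proof of the bound that we know is the
original one. That proof is brief on the page, but it follows the orthonormal
iterates $Q_t$ and therefore needs three separate inputs:
\begin{enumerate}
\item the convergence theorem for subspace iteration in the spectral
  norm~\cite[Theorem~8.2.2]{GVL13};
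\item a bound on $\norm{R_t^{-1}}_2$, where $A^tQ_0=Q_tR_t$, which the reader
  must extract from the proof of that theorem;
\item a lemma, proved through the SVD solution of the Procrustes problem, that
  converts distance between subspaces into distance between aligned bases.
\end{enumerate}

Here, we remove all three. The error depends only on the range of $Q_t$, so we
may use the basis $V+F$ of that range in which $V$ is the target and $F$ is
orthogonal to it. The matrix $F$ is an explicit product, and both norms of it
that we need follow from submultiplicativity. A single identity then accounts
for orthonormalization. The whole proof is Lemma~\ref{lem:normalize} together
with Appendix~\ref{app:main}, and it relies on no cited result. The same lemma
gives the other two propositions of~\cite{CBD20}. For the stopping criterion,
this also removes the appeal to the perturbation theory of Damle and
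Sun~\cite{DS20}, which is built on the Newton--Kantorovich theorem.

Neither of our two devices is new. Rescaling an iterate so that its leading
block is the identity is standard for unitarily invariant norms; see
\cite[Chapter~14]{Parlett98}, \cite[proof of Theorem~9.1]{HMT11}
and~\cite{Gu15,Saibaba19}. A triangular variant appears in~\cite{Zhao26}. The
orthonormal basis $(V+F)(I+F^\T F)^{-1/2}$ is used by
Stewart~\cite{Stewart73}. Damle and Sun~\cite[Section~3.2]{DS20} use it for
row-wise bounds, and Lemma~\ref{lem:normalize} isolates that idea. A quadratic
coherence term is likewise familiar from~\cite{CTP19,DS20}. From~\cite{CBD20}
we keep two one-line steps: inequality~\eqref{eq:P} below, and the replacement
of $Q_0$ by $Q_0-VZ$ behind a matrix that annihilates $V$. Our contribution is
to show that these pieces suffice.

\subsection{Notation}

Let $\Obb_{n,r}$ be the set of real $n\times r$ matrices with orthonormal
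columns, and let $\Obb_r:=\Obb_{r,r}$. We use three operator norms: the
spectral norm $\norm{X}_2$, the largest $\ell_1$ norm of a row
$\norm{X}_\infty$, and the largest $\ell_2$ norm of a row $\norm{X}_\ti$. The
last is the norm of $X$ as a map from $\ell_2$ to $\ell_\infty$. Hence
$\norm{X}_\ti\le\norm{X}_2$, and composing maps gives
\begin{equation}\label{eq:submult}
  \norm{XYZ}_\ti\le\norm{X}_\infty\,\norm{Y}_\ti\,\norm{Z}_2 .
\end{equation}

\noindent\textbf{Subspace distances.}
For $Q,V\in\Obb_{n,r}$, with $V_\perp$ an orthonormal basis of the orthogonal
complement of $\range(V)$, set
\[
  \dist_2(Q,V):=\norm{V_\perp^\T Q}_2,\qquad
  \dist_\ti(Q,V):=\min_{Z\in\Obb_r}\norm{Q-VZ}_\ti .
\]
An orthogonal factor on the right preserves the length of every row, so
$\dist_\ti$ is symmetric and depends only on the two ranges.

\section{Convergence of subspace iteration}\label{sec:convergence}

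We adopt the setting of~\cite{CBD20}. The symmetric matrix
$A\in\Rbb^{n\times n}$ has eigenvalues
$\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n$, orthonormal
eigenvectors $v_1,\dots,v_n$, and decomposition
\[
  A=V\Lambda V^\T+V_\perp\Lambda_\perp V_\perp^\T,\qquad
  \Lambda=\diag(\lambda_1,\dots,\lambda_r).
\]
In this section the first $r$ eigenvalues also exceed the others in modulus, so
$\lambda_r>\norm{\Lambda_\perp}_2$. Starting from $Q_0\in\Obb_{n,r}$, subspace
iteration takes $Q_t\in\Obb_{n,r}$ to be the orthonormal factor in a QR
decomposition of $AQ_{t-1}$. The only property of the algorithm that we use is
\begin{equation}\label{eq:range}
  \range(A^tQ_0)\subseteq\range(Q_t).
\end{equation}
We assume $d_0:=\dist_2(Q_0,V)<1$, since the bounds are vacuous otherwise, and
write
\[
  P:=V_\perp V_\perp^\T,\qquad
  B_t:=V_\perp\Lambda_\perp^tV_\perp^\T,\qquad
  \tau_t:=\left(\frac{\norm{\Lambda_\perp}_2}{\lambda_r}\right)^t
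          \frac{d_0}{\sqrt{1-d_0^2}} .
\]

\begin{definition}[Coherence]
The \textbf{coherence} of $V\in\Obb_{n,r}$ is $\mu:=\sqrt{n/r}\,\norm{V}_\ti$.
\end{definition}

Each row of $VV^\T$ has $\ell_2$ norm at most $\mu\sqrt{r/n}$, hence $\ell_1$
norm at most $\mu\sqrt r$. Thus
\begin{equation}\label{eq:P}
  \norm{P}_\infty=\norm{I-VV^\T}_\infty\le1+\mu\sqrt r .
\end{equation}
The main result of~\cite{CBD20} has one further hypothesis.

\begin{assumption}\label{asm}
There is a constant $C>0$ such that
$\norm{B_t}_\infty\le C\lambda_{r+1}^t\norm{P}_\infty$ for all
$t\in\mathbb{N}$.
\end{assumption}

This assumption forces $\norm{\Lambda_\perp}_2=\lambda_{r+1}$. Indeed, the
spectral radius $\norm{\Lambda_\perp}_2^t$ of $B_t$ is at most
$\norm{B_t}_\infty$, and we may take $t$-th roots and let $t\to\infty$.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{asm}, for all $t\in\mathbb{N}$,
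\begin{equation}\label{eq:sharp}
  \dist_\ti(Q_t,V)\le
  \mu\sqrt{\frac rn}\,\min\Bigl\{\tau_t,\frac{\tau_t^2}{2}\Bigr\}
  +\left(\frac{\lambda_{r+1}}{\lambda_r}\right)^t
   \frac{C(1+\mu\sqrt r)}{\sqrt{1-d_0^2}}\,\dist_\ti(Q_0,V).
\end{equation}
In particular, bounding the minimum by $\sqrt2\,\tau_t$
gives~\cite[Proposition~1]{CBD20}:
\begin{equation}\label{eq:original}
  \dist_\ti(Q_t,V)\le\left(\frac{\lambda_{r+1}}{\lambda_r}\right)^t
  \left[\mu\sqrt{\frac{2r}{n}}\frac{d_0}{\sqrt{1-d_0^2}}
  +\frac{C(1+\mu\sqrt r)}{\sqrt{1-d_0^2}}\,\dist_\ti(Q_0,V)\right].
\end{equation}
\end{proposition}

The case $r=1$ explains the two terms. The iterate is a multiple of $v_1+f$
with $f\perp v_1$, and each step replaces $f$ by $Af/\lambda_1$. One source of
error is $f$ itself. The other is the division by the length
$(1+\norm{f}_2^2)^{1/2}$, which differs from $1$ only to second order. The
proof for general $r$ is this same calculation, with a matrix in place of the
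length.

Treating $v_{r+1}$ separately gives a bound that does not use
Assumption~\ref{asm}.

\begin{proposition}\label{prop:single}
Let $r+2\le n$ and $\beta:=\max_{k\ge r+2}|\lambda_k|$. For all
$t\in\mathbb{N}$,
\begin{align*}
  \dist_\ti(Q_t,V)\le{}&
  \mu\sqrt{\frac rn}\,\min\Bigl\{\tau_t,\frac{\tau_t^2}{2}\Bigr\}
  +\left(\frac{|\lambda_{r+1}|}{\lambda_r}\right)^t
   \frac{\norm{v_{r+1}v_{r+1}^\T}_\infty}{\sqrt{1-d_0^2}}\,\dist_\ti(Q_0,V)\\
  &+\left(\frac{\beta}{\lambda_r}\right)^t\frac{d_0}{\sqrt{1-d_0^2}} .
\end{align*}
\end{proposition}

This implies~\cite[Proposition~2]{CBD20}, where $\lambda_{r+1}$ and
$\lambda_{r+2}$ are tacitly the two largest moduli in
$\Lambda_\perp$.\footnote{Some such reading is needed. For
$A=\diag(1,0,0,-1/2)$ and $r=1$ we have $\lambda_2=\lambda_3=0$, yet the
iteration does not in general converge in one step.}

\section{Stopping criteria}

The stopping criterion of~\cite{CBD20} bounds the error of any approximation
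$Q\in\Obb_{n,r}$ in terms of its residual
\[
  E:=AQ-QS,\qquad S\in\Rbb^{r\times r}\text{ diagonal}.
\]
In this section we need only $\delta:=\lambda_r-\lambda_{r+1}>0$. Put
$B:=V_\perp\Lambda_\perp V_\perp^\T$ and, following~\cite{CBD20,DS20},
\[
  \sep:=\min\bigl\{\norm{X\Lambda-BX}_\ti :
     X\in\Rbb^{n\times r},\ V^\T X=0,\ \norm{X}_\ti=1\bigr\},\qquad
  \gap:=\min\{\delta,\sep\}.
\]
Both numbers are positive, because $\Lambda$ and $\Lambda_\perp$ share no
eigenvalue. Since $(A-EQ^\T)Q=QS$, the range of $Q$ is invariant under
$A-EQ^\T$. It is the \emph{leading} invariant subspace when the eigenvalues of
$S$ are the $r$ algebraically largest eigenvalues of that
matrix.\footnote{The order must be algebraic to match the definition of
$\gap$. For $A=\diag(1,0,-0.99)$, $Q=e_3$ and $S=-1.01$, the subspace is
leading in modulus, $\gap=1$ and $\norm{E}_2=0.02$, but the error is $1$.}

\begin{proposition}\label{prop:stop}
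If $Q$ spans the leading invariant subspace of $A-EQ^\T$ and
$\norm{E}_2\le\gap/5$, then
\[
  \dist_\ti(Q,V)\le2\norm{V}_\ti\left(\frac{\norm{E}_2}{\delta}\right)^2
  +\frac{2\norm{PE}_\ti}{\gap}.
\]
\end{proposition}

Because $\norm{PE}_\ti\le\norm{P}_\infty\norm{E}_\ti$, this
implies~\cite[Proposition~3]{CBD20}, which has the constant $8$ in the first
term and an additional factor $1+2\norm{E}_2/\delta$ in the second.
Inequality~\eqref{eq:P} then gives the corresponding form
of~\cite[Corollary~1]{CBD20}.

\begin{corollary}
In the setting of Proposition~\ref{prop:stop}, if
$\norm{E}_2\le\varepsilon_1$ and $\norm{E}_\ti\le\varepsilon_2$, then
\[
  \dist_\ti(Q,V)\le
  2\mu\sqrt{\frac rn}\left(\frac{\varepsilon_1}{\delta}\right)^2
  +\frac{2(1+\mu\sqrt r)\,\varepsilon_2}{\gap}.
\]
\end{corollary}

\paragraph{Practical issues.}
The experiments in~\cite{CBD20} replace $\dist_\ti(Q,V)$ by the computable
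quantity $\norm{Q-VZ}_\ti$, where $Z$ is the best alignment in the Frobenius
norm. The convergence guarantee given there for this proxy loses a factor
$\sqrt r$. All our bounds hold for the proxy with no loss
(Appendix~\ref{app:procrustes}).

\section{Conclusions}

The row-wise convergence bound and the stopping criterion both reduce to
estimating one matrix $F$. For subspace iteration $F$ is an explicit product,
and for the stopping criterion it satisfies a Sylvester equation driven by the
residual. Assumption~\ref{asm} enters only in the last step of the convergence
proof. Although~\cite{CBD20} suggests that it might be removable,
Appendix~\ref{app:example} shows that without it~\eqref{eq:original} fails for
every fixed $C$.

\begin{thebibliography}{99}

\bibitem{AFWZ20}
E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong.
Entrywise eigenvector analysis of random matrices with low expected rank.
\emph{Ann. Statist.} 48(3), 2020. arXiv:1709.09565.

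\bibitem{CTP19}
J.~Cape, M.~Tang and C.~E.~Priebe.
The two-to-infinity norm and singular subspace geometry with applications to
high-dimensional statistics.
\emph{Ann. Statist.} 47(5), 2019. arXiv:1705.10735.

\bibitem{CBD20}
V.~Charisopoulos, A.~R.~Benson and A.~Damle.
Entrywise convergence of iterative methods for eigenproblems.
\emph{Advances in Neural Information Processing Systems} 33, 2020.
arXiv:2002.08491.

\bibitem{DS20}
A.~Damle and Y.~Sun.
Uniform bounds for invariant subspace perturbations.
\emph{SIAM J. Matrix Anal. Appl.} 41(3), 2020. arXiv:1905.07865.

\bibitem{DK70}
C.~Davis and W.~M.~Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM J. Numer. Anal.} 7(1), 1970.

\bibitem{GVL13}
G.~H.~Golub and C.~F.~Van Loan.
\emph{Matrix Computations}, 4th ed. Johns Hopkins University Press, 2013.

\bibitem{Gu15}
M.~Gu.
Subspace iteration randomization and singular value problems.
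\emph{SIAM J. Sci. Comput.} 37(3), 2015. arXiv:1408.2208.

\bibitem{HMT11}
N.~Halko, P.-G.~Martinsson and J.~A.~Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing
approximate matrix decompositions.
\emph{SIAM Rev.} 53(2), 2011. arXiv:0909.4061.

\bibitem{Parlett98}
B.~N.~Parlett.
\emph{The Symmetric Eigenvalue Problem}. SIAM, 1998.

\bibitem{Saibaba19}
A.~K.~Saibaba.
Randomized subspace iteration: Analysis of canonical angles and unitarily
invariant norms.
\emph{SIAM J. Matrix Anal. Appl.} 40(1), 2019. arXiv:1804.02614.

\bibitem{Stewart73}
G.~W.~Stewart.
Error and perturbation bounds for subspaces associated with certain eigenvalue
problems. \emph{SIAM Rev.} 15(4), 1973.

\bibitem{ZT22}
Y.~Zhang and M.~Tang.
Perturbation analysis of randomized SVD and its applications to statistics.
arXiv:2203.10262, 2022.

\bibitem{Zhao26}
M.~Zhao.
Element-wise convergence behavior of subspace iteration.
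arXiv:2609.21540, 2026.

\end{thebibliography}

\appendix

\section{Auxiliary results}

\begin{lemma}[Normalization]\label{lem:normalize}
Let $Q,V\in\Obb_{n,r}$. If $V^\T F=0$ and $\range(V+F)\subseteq\range(Q)$, then
\[
  \dist_\ti(Q,V)\le\norm{F}_\ti
  +\norm{V}_\ti\,\min\bigl\{\norm{F}_2,\tfrac12\norm{F}_2^2\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $N:=(I+F^\T F)^{1/2}$. Since $(V+F)^\T(V+F)=N^2$, the matrix
$W:=(V+F)N^{-1}$ is an orthonormal basis of $\range(Q)$. Thus
$\dist_\ti(Q,V)\le\norm{W-V}_\ti$, and
\[
  W-V=\bigl[F-V(N-I)\bigr]N^{-1}.
\]
With $s:=\norm{F}_2$, the eigenvalues of $N$ lie in $[1,\sqrt{1+s^2}]$. So
$\norm{N^{-1}}_2\le1$ and $\norm{N-I}_2\le\sqrt{1+s^2}-1\le\min\{s,s^2/2\}$.
Now apply~\eqref{eq:submult}.
\end{proof}

\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

For a unit vector $x$ we have
$\norm{V^\T Q_0x}_2^2=1-\norm{V_\perp^\T Q_0x}_2^2\ge1-d_0^2$. Hence
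\begin{equation}\label{eq:M}
  M:=(\Lambda^tV^\T Q_0)^{-1}\quad\text{exists, and}\quad
  \norm{M}_2\le\frac{1}{\lambda_r^t\sqrt{1-d_0^2}} .
\end{equation}
Multiplying $A^t=V\Lambda^tV^\T+B_t$ on the right by $Q_0M$ gives
\begin{equation}\label{eq:F}
  A^tQ_0M=V+F,\qquad F:=B_tQ_0M .
\end{equation}
Here $V^\T F=0$ and
$\norm{F}_2\le\norm{\Lambda_\perp}_2^t\,d_0\,\norm{M}_2\le\tau_t$.
By~\eqref{eq:range} and Lemma~\ref{lem:normalize},
\begin{equation}\label{eq:master}
  \dist_\ti(Q_t,V)\le
  \mu\sqrt{\frac rn}\,\min\Bigl\{\tau_t,\frac{\tau_t^2}{2}\Bigr\}
  +\norm{F}_\ti .
\end{equation}
Since $B_tV=0$, we have $F=B_t(Q_0-VZ)M$ for every $Z\in\Obb_r$.
So~\eqref{eq:submult} gives
\[
  \norm{F}_\ti\le\norm{B_t}_\infty\,\dist_\ti(Q_0,V)\,\norm{M}_2 .
\]
The first factor is at most $C\lambda_{r+1}^t(1+\mu\sqrt r)$ by
Assumption~\ref{asm} and~\eqref{eq:P}, and the last is bounded
in~\eqref{eq:M}. This proves~\eqref{eq:sharp}. \qed

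\subsection{Proof of Proposition~\ref{prop:single}}

Equations \eqref{eq:M}--\eqref{eq:master} did not use Assumption~\ref{asm}.
For every $Z\in\Obb_r$,
\[
  F=\lambda_{r+1}^tv_{r+1}v_{r+1}^\T(Q_0-VZ)M
   +\Bigl(\sum_{k\ge r+2}\lambda_k^tv_kv_k^\T\Bigr)PQ_0M .
\]
Bound the first summand by~\eqref{eq:submult} and the second by its spectral
norm:
\[
  \norm{F}_\ti\le\Bigl(|\lambda_{r+1}|^t\,\norm{v_{r+1}v_{r+1}^\T}_\infty
  \dist_\ti(Q_0,V)+\beta^td_0\Bigr)\norm{M}_2 .
\]
Insert this and~\eqref{eq:M} into~\eqref{eq:master}. \qed

\subsection{Proof of Proposition~\ref{prop:stop}}

The one outside result used here is Weyl's
inequality~\cite[Section~8.1]{GVL13}: the $k$-th largest eigenvalues of
symmetric matrices $X$ and $Y$ differ by at most $\norm{X-Y}_2$. Write
$\varepsilon:=\norm{E}_2$, so that $\varepsilon\le\gap/5\le\delta/5$, and let
$\sigma$ be the smallest eigenvalue of $S$.

In an orthonormal basis $[Q\ \ Q_\perp]$, the matrix $A-EQ^\T$ becomes
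\[
  \begin{bmatrix}S&E^\T Q_\perp\\0&Q_\perp^\T AQ_\perp\end{bmatrix}.
\]
Setting the upper right block to zero keeps the eigenvalues and produces a
symmetric matrix within $2\varepsilon$ of $A$ (written in the same basis). By
hypothesis its $r$-th largest eigenvalue is $\sigma$. Weyl's inequality gives
$\sigma-\lambda_{r+1}\ge\delta-2\varepsilon\ge3\delta/5$.

Next, put $H:=V^\T Q$ and $K:=V_\perp^\T Q$. The two components of $AQ-QS=E$
are
\begin{equation}\label{eq:blocks}
  \Lambda H=HS+V^\T E,\qquad \Lambda_\perp K=KS+V_\perp^\T E .
\end{equation}
As in the proof of the $\sin\Theta$ theorem~\cite{DK70}, subtract $\lambda_nK$
from both sides of the second equation and take norms. This yields
$(\sigma-\lambda_n)\norm{K}_2\le
(\lambda_{r+1}-\lambda_n)\norm{K}_2+\varepsilon$, so
\[
  \norm{K}_2\le\frac{5\varepsilon}{3\delta}\le\frac13 .
\]
Since $H^\T H=I-K^\T K$, the matrix $H$ is invertible and
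$\norm{H^{-1}}_2\le3/\sqrt8<6/5$. Therefore
\[
  QH^{-1}=V+F,\qquad F:=V_\perp KH^{-1},\qquad
  V^\T F=0,\qquad \norm{F}_2\le2\varepsilon/\delta .
\]

Finally, $FH=V_\perp K$, so the terms containing $S$ cancel when we
substitute~\eqref{eq:blocks}:
\[
  (F\Lambda-BF)H=F(HS+V^\T E)-V_\perp(KS+V_\perp^\T E)=FV^\T E-PE .
\]
(This is a form of the Riccati equation of~\cite{Stewart73,DS20}. Because $Q$
is given, we do not have to construct a solution.) The definition of $\sep$
and~\eqref{eq:submult} now give
\[
  \gap\cdot\norm{F}_\ti\le\norm{F\Lambda-BF}_\ti
  \le\tfrac65\Bigl(\tfrac15\gap\cdot\norm{F}_\ti+\norm{PE}_\ti\Bigr).
\]
Hence $\norm{F}_\ti\le\frac{30}{19}\norm{PE}_\ti/\gap\le2\norm{PE}_\ti/\gap$.
Inserting the two bounds on $F$ into Lemma~\ref{lem:normalize} finishes the
proof. \qed

\section{Miscellanea}

\subsection{The Procrustes alignment}\label{app:procrustes}

In the proof of Lemma~\ref{lem:normalize}, write $Q=WO$ with $O\in\Obb_r$. The
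quantity bounded there is $\norm{W-V}_\ti=\norm{Q-VO}_\ti$. Since
$V^\T Q=N^{-1}O$, the squared Frobenius norm of $Q-VZ$ equals
$2r-2\operatorname{tr}(N^{-1}OZ^\T)$ for $Z\in\Obb_r$. As $N^{-1}$ is positive
definite, the unique minimizer is $Z=O$. So the lemma bounds the error after
Procrustes alignment, and the same is true of
Propositions~\ref{prop:main}--\ref{prop:stop}.

\subsection{Assumption~\ref{asm} cannot simply be dropped}\label{app:example}

Let $n\ge4$ be even and $r=1$. Let $v$ have all entries equal to $1/\sqrt n$.
Let $u$ have entries $\pm1/\sqrt n$, half of each sign, with $u_1=u_2$, and let
$w:=(e_1-e_2)/\sqrt2$. These three vectors are orthonormal. Take
\[
  A:=vv^\T+\tfrac14(u+w)(u+w)^\T,\qquad Q_0:=(v+u)/\sqrt2 .
\]
The eigenvalues of $A$ are $1,\frac12,0,\dots,0$. Also $V=v$, $\mu=1$,
$d_0=1/\sqrt2$ and $\dist_\ti(Q_0,v)\le1/\sqrt n$. The right side
of~\eqref{eq:original} is therefore at most $2^{-t}(1+2C)\sqrt{2/n}$.

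For $t\ge1$, the iterate $Q_t$ is a unit multiple of $v+2^{-t-1}(u+w)$, a
vector of length at most $\sqrt2$. So the first two entries of $Q_t$ differ by
at least $2^{-t-1}$, while those of $\pm v$ agree. It follows that
$\dist_\ti(Q_t,v)\ge2^{-t-2}$. For any fixed $C$,
inequality~\eqref{eq:original} thus fails at every $t\ge1$ once
$n>32(1+2C)^2$.

\end{document}
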